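# Which Spectral Functions Can a Kronecker Covariance Filter Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance filter is a polynomial of the covariance matrix, so it can reproduce Principal Component Analysis (PCA) and any other spectral operation. Kronecker coVariance Neural Networks (KVNNs) instead filter each lag of a spatiotemporal covariance separately and add the results. We ask which functions of the covariance survive this splitting, and answer the question for whitened reversible Gauss–Markov processes on long windows. One filter approximates every function that is analytic on the right half-plane, at one of two costs. For linear combinations of $1$, $\lambda$, $\log\lambda$ and $\log(1+\lambda)$, order $O(\log(1/\varepsilon))$ gives error $\varepsilon$. For every other such function, the necessary and sufficient order is $\exp(\varepsilon^{-2+o(1)})$. The lower bound holds for one layer of any width and nonlinearity, and also for spatiotemporal PCA (ST-PCA). Two layers on two lags need only logarithmic order, or polynomial order for ST-PCA.

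**Index Terms.** Covariance Neural Networks, Spatiotemporal Principal Component Analysis, Depth Separation

## I. INTRODUCTION

Many operations on multivariate time series are functions of the spatiotemporal covariance matrix. ST-PCA thresholds its eigenvalues, while whitening and Wiener smoothing rescale them. CoVariance Neural Networks (VNNs) are motivated by the fact that their filters can implement such operations [2, Theorem 1], [3].

Cavallo, Georgoutsos and Isufi [1] introduced the KVNN as a trainable and stable alternative to ST-PCA. Its stationary version writes the covariance as a sum of Kronecker products indexed by lag and applies a separate polynomial to each one. A function of a sum is thereby replaced by a sum of functions. The spectral analysis in [1] treats one term at a time, so it does not tell us whether the resulting filter can still perform ST-PCA, or even square the covariance.

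We study this question for reversible Markov data, where all lags are powers of one matrix. The answer is arithmetic. The filter connects snapshots $n$ steps apart only through the lags that divide $n$. Möbius inversion then makes the filter universal, while the primes make the convergence very slow.

**Related works.** The PCA theorem of [2] concerns a single matrix and does not apply after splitting. Graph-time filters [4], [5] obtain general joint responses from bivariate polynomials, which a Kronecker filter does not have. Approximation limits for functions of a single lattice adjacency matrix are studied in [6]. Exponential depth separations are known for feedforward networks [7], [8], for nonlinear targets and in terms of network size. Our targets are linear, and width is unrestricted. We know of no earlier universality theorem or order lower bound for Kronecker covariance filters.

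Two classical ideas enter our proofs. Expanding a function in dilated square waves by Möbius inversion goes back to Chebyshev and belongs to the theory of dilation systems [9], [10]. Here the waveform changes with the dilation, and we treat this as a perturbation of Chebyshev's system. The relations between the circular harmonics of a ridge function are familiar from Cormack's work on the Radon transform [11].

**Contributions.**

**(C1)** We prove that one Kronecker covariance filter approximates ST-PCA and every analytic target, with coefficients that do not depend on the process.

**(C2)** We determine the required order for every analytic target. It is logarithmic on an explicit four-dimensional space and $\exp(\varepsilon^{-2+o(1)})$ outside it. We prove the same lower bound for ST-PCA.

**(C3)** We show that a second layer removes the exponential cost.

## II. SPATIOTEMPORAL COVARIANCES

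Let $\mathbf x_t\in\mathbb R^N$ be a stationary zero-mean time series. Let $\tilde{\mathbf x}\in\mathbb R^{NT}$ stack $\mathbf x_1,\dots,\mathbf x_T$, and let $\tilde{\mathbf C}$ be its covariance. We use true covariances throughout, so all errors are approximation errors.

### A. REVERSIBLE MARKOV DATA

Fix $0<b<1$.

**Assumption 1.** *The series satisfies $\mathbf x_t=\mathbf W\mathbf x_{t-1}+\mathbf n_t$, where $\mathbf W=\mathbf W^\top$, $\|\mathbf W\|_2\le b$, and the innovations $\mathbf n_t\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf W^2)$ are independent.*

This is the general form of a whitened, time-reversible Gauss–Markov process. Its lag-$\tau$ covariance is $\mathbf W^\tau$, so the skew-symmetric terms of [1] vanish and

$$\tilde{\mathbf C}=\mathbf I+\sum_{\tau=1}^{T-1}\mathbf M_\tau,\qquad \mathbf M_\tau=(\mathbf D_\tau+\mathbf D_\tau^\top)\otimes\mathbf W^\tau, \tag{1}$$

where $\mathbf D_\tau$ has ones on its $\tau$-th superdiagonal and zeros elsewhere. Our lower bound uses *diffusion on a ring*, $\mathbf W=\frac b2(\boldsymbol\Pi+\boldsymbol\Pi^\top)$, where $\boldsymbol\Pi$ is the cyclic shift of the $N$ nodes.

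### B. SPECTRAL TARGETS

The task is to compute $f(\tilde{\mathbf C})\tilde{\mathbf x}$. A *target* $f$ is of one of two kinds.

- An *analytic target* is holomorphic on $\operatorname{Re}\lambda>0$ and real on $(0,\infty)$. Examples are polynomials, the precision $1/\lambda$, the whitener $\lambda^{-1/2}$ and the Wiener smoother $\lambda/(\lambda+\sigma^2)$.
- An *ST-PCA target* is the projection $f(\lambda)=\mathbb 1\{\lambda>\lambda_0\}$, with $1<\lambda_0<\frac{1+b}{1-b}$.

## III. KRONECKER COVARIANCE NEURAL NETWORKS

Under Assumption 1, the stationary Kronecker coVariance Filter (KVF) of order $K$ from [1] is

$$\mathbf H=\sum_{\tau=1}^{T-1}h_\tau(\mathbf M_\tau),\qquad \deg h_\tau\le K. \tag{2}$$

The lag-zero term is a multiple of the identity and is absorbed in the constant coefficients. Lag $\tau$ is *active* if $h_\tau$ is not constant. As in [1], the filter is *$P$-Lipschitz* if each $h_\tau$ is $P$-Lipschitz on an interval containing the spectrum of $\mathbf M_\tau$.

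A KVNN alternates banks of KVFs with entrywise nonlinearities. By a *one-layer KVNN* we mean any map

$$\mathbf y=\Xi(\mathbf H_1\tilde{\mathbf x},\dots,\mathbf H_F\tilde{\mathbf x}),$$

where $F$ is arbitrary and the measurable function $\Xi:\mathbb R^F\to\mathbb R$ is applied at each node and time. This includes any activation followed by any entrywise MLP head. A lag is active in the network if it is active in some $\mathbf H_i$.

**Error.** We measure the error at time $t$ by

$$\mathrm{err}^2=\frac1N\,\mathbb E\big\|\mathbf y_t-[f(\tilde{\mathbf C})\tilde{\mathbf x}]_t\big\|_2^2 .$$

To exclude boundary effects, $t$ is always *interior*, meaning $\Delta<t\le T-\Delta$. For analytic targets, $\Delta=K^2$. For ST-PCA targets, $\Delta\ge K^2$ is chosen in Lemma 1 and depends only on $f,b,K$.

Throughout, $\eta>0$ is arbitrarily small. The constants $c,C>0$ depend only on $f,b,\eta$, and $K$ exceeds a constant with the same dependence.

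## IV. THEORETICAL ANALYSIS

We first derive a joint response for all lags, and then treat one and two layers. All proofs are in the Appendix.

### A. SPECTRAL ANALYSIS

Combine an eigenvalue $w$ of $\mathbf W$ and a temporal frequency $\omega$ into the point $z=we^{i\omega}$ of the disc $|z|\le b$. Away from the ends of the window, $\mathbf M_\tau$ acts on this mode as multiplication by

$$\gamma_\tau=2w^\tau\cos\tau\omega=z^\tau+\bar z^\tau .$$

The filter, the covariance and the target therefore have the responses

$$H=\sum_\tau h_\tau(\gamma_\tau),\qquad \Lambda=1+\sum_{\tau\ge1}\gamma_\tau=\frac{1-|z|^2}{|1-z|^2},\qquad G=f(\Lambda). \tag{3}$$

Affine functions of $\Lambda$ split over the lags by definition. Two nonlinear functions also split. From $|z|^{2\tau}=(\gamma_\tau^2-\gamma_{2\tau})/2$ and $1+\Lambda=(2-\gamma_1)/|1-z|^2$, we obtain

$$\log\Lambda=\sum_{\tau\ge1}\frac{2\gamma_\tau-\gamma_\tau^2+\gamma_{2\tau}}{2\tau},\qquad \log(1+\Lambda)=\log(2-\gamma_1)+\sum_{\tau\ge1}\frac{\gamma_\tau}{\tau}. \tag{4}$$

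We call $\mathcal E=\operatorname{span}\{1,\lambda,\log\lambda,\log(1+\lambda)\}$ the *exceptional space*.

### B. ONE LAYER

**Theorem 1.** *For every target $f$ there is a KVF of order $K$, with coefficients depending only on $f,b,K$, such that the following holds uniformly over all processes in Assumption 1 and all interior times.*

*(a) If $f\in\mathcal E$, then $\mathrm{err}\le Ce^{-cK}$.*

*(b) If $f\notin\mathcal E$ is analytic, then $\mathrm{err}\le C(\log K)^{-1/2+\eta}$. The filter has at most $\log K$ active lags and is $K^3$-Lipschitz.*

*(c) If $f$ is an ST-PCA target, then $\mathrm{err}\to0$ as $K\to\infty$.*

Some assumption on the process is necessary here. Consider a scalar series that is correlated only at lags $2$ and $3$. The first off-diagonal of every KVF vanishes, whereas that of $\tilde{\mathbf C}^2$ does not.

Our main result shows that the exponent in (b) is optimal and that there are no further exceptions.

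**Theorem 2.** *Let $f\notin\mathcal E$ be an analytic or ST-PCA target, and consider diffusion on a ring with $N\ge K^2$. At every interior time, every one-layer KVNN of order at most $K$ with $S$ active lags satisfies*

$$\mathrm{err}\ \ge\ c\,\big(2+\min\{\log K,\,S\}\big)^{-1/2-\eta}. \tag{5}$$

*For a single $P$-Lipschitz KVF with $P\ge2$, (5) also holds with $\log P$ in place of $S$.*

The network in Theorem 2 may be tuned to the given $N$, $T$ and $t$. Together, the two theorems determine the cost of approximating a non-exceptional analytic target to error $\varepsilon$ with one KVF, uniformly in $N$:

$$K=\exp(\varepsilon^{-2+o(1)}),\qquad P=\exp(\varepsilon^{-2+o(1)}),\qquad S=\varepsilon^{-2+o(1)}.$$

Each quantity is necessary, and one filter attains all three. The value of $S$ limits how far the group-sparsity penalty of [1] can prune such a filter. The value of $P$ matters because the stability bound of [1] for $M$ samples is proportional to $P/\sqrt M$.

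### C. TWO LAYERS

**Theorem 3.** *For every target there is a two-layer ReLU KVNN with a linear readout, order $K$, width at most $K+2$, and no active lags other than $1$ and $2$, with the following property. For every process in Assumption 1 and every interior time, $\mathrm{err}\le Ce^{-cK}$ if the target is analytic, and $\mathrm{err}\le CK^{-1/5}$ if it is an ST-PCA target.*

A second layer can multiply responses from different lags. By Theorem 2, width and nonlinearity cannot replace this operation.

## V. EXAMPLES

**Squaring the covariance.** The matrix $\tilde{\mathbf C}^2$ is an order-two filter of the lagged VNN with which [1] compares its design. The degree-five part of its response is

$$w^5(4\cos\omega+4\cos3\omega+12\cos5\omega).$$

Only lag $1$ can produce $\cos\omega$, which forces the term $\gamma_1^5/5$. This term supplies half of the required third harmonic. Lag $3$ must supply the other half, with a multiple of $\operatorname{sgn}(\gamma_3)|\gamma_3|^{5/3}$. That response leaks into the harmonics $9,15,21,\dots$, which require further corrections.

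At lag $\tau$ the correction behaves like $|\gamma|^{5/\tau}$. A polynomial of degree $K$ resolves it only when $\tau\lesssim\log K$, which explains the logarithm in (5).

**Precision and logarithm.** The matrix $\tilde{\mathbf C}^{-1}$ is block tridiagonal, yet it requires exponential order. The matrix $\log\tilde{\mathbf C}$ couples all snapshots, yet by (4) order two gives any accuracy once enough lags are active.

## VI. CONCLUSION

For reversible Markov data, splitting the covariance by lag preserves universality. Outside a four-dimensional space of targets, however, one layer needs exponential order, and two layers do not.

The results are asymptotic and concern interior times. The lower bound does not cover readouts that mix different times. For ST-PCA we proved convergence and the lower bound, but not a matching upper rate.

## APPENDIX

We prove five lemmas and then the theorems. We use the following classical facts; see [12] for the first three.

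- *Jackson.* A function on a fixed interval or square, with modulus of continuity $\mu$, is uniformly within $C\mu(1/d)$ of a polynomial of degree $d$.
- *Bernstein.* For a function analytic near a fixed interval, this error is at most $Ce^{-cd}$.
- *Markov and Nikolskii.* On an interval of length $\ell$, a polynomial $q$ of degree $d$ satisfies $\|q'\|_\infty\le2d^2\ell^{-1}\|q\|_\infty$ and $\|q\|_\infty\le(d+1)\ell^{-1/2}\|q\|_{L^2}$.
- For $y\ge2$, the interval $(y,2y]$ contains at least $cy/\log y$ primes. An integer $n$ has $O(n^\eta)$ divisors.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,b)$. For a response $U$, let $U_n(w)$ be the coefficient of $\cos n\omega$ in $U(we^{i\omega})$, and let

$$\|U\|_*^2=\sup_{0\le w\le b}\frac1{2\pi}\int_0^{2\pi}|U(we^{i\omega})|^2d\omega .$$

*Analytic targets.* Regard $z$ and $\bar z$ as independent variables in the unit disc. Then $\Lambda=\frac12\big(\frac{1+z}{1-z}+\frac{1+\bar z}{1-\bar z}\big)$ has positive real part, so $G$ is holomorphic in both variables. Cauchy's estimates give

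$$G=\sum_{s\ge0}G^{(s)},\qquad G^{(s)}=\sum_{\substack{0\le j\le s\\ j\equiv s\ (2)}}g_{s,j}\,w^s\cos j\omega,\qquad |g_{s,j}|\,b^s\le Ce^{-cs}. \tag{6}$$

*ST-PCA targets.* By (3), $G$ is the indicator of the disc with diameter $[w_0,1]$, where $w_0=\frac{\lambda_0-1}{\lambda_0+1}\in(0,b)$. Hence $G_n=0$ on $[0,w_0]$, and for $w>w_0$,

$$G_n(w)=\frac{2\sin n\theta(w)}{\pi n},\qquad \cos\theta(w)=\frac{w^2+w_0}{(1+w_0)w}. \tag{7}$$

In both cases $G_n(-w)=(-1)^nG_n(w)$, and the $G_n$ are bounded and $\frac12$-Hölder on $[-b,b]$, uniformly in $n$.

**Lemma 1.** *The margin $\Delta$ can be chosen as in Section III so that the following statements hold.*

*(a) Let $\mathbf y=\mathbf Q\tilde{\mathbf x}$, where $\mathbf Q$ is a linear combination of products $\mathbf M_{\tau_1}\cdots\mathbf M_{\tau_k}$ with $\sum_i\tau_i\le K^2$. If $Q$ is its response, then $\mathrm{err}\le C(\|Q-G\|_*+e^{-K})$.*

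*(b) For each network and time in Theorem 2, there is a KVF of order at most $K$, with no additional active lags, whose response satisfies*

$$\sum_{1\le n<K/2}\|H_n-G_n\|^2\le C(\mathrm{err}^2+1/K).$$

*Proof.* Diagonalizing $\mathbf W$ splits $\tilde{\mathbf C}$ into the matrices $C_T(w)=[w^{|i-j|}]$. Let $C_\infty(w)$ be the convolution on $\ell^2(\mathbb Z)$ with symbol $\Lambda$. All their spectra lie in $[\frac{1-b}{1+b},\frac{1+b}{1-b}]$. We choose $\Delta$ so that the interior rows of $f(C_T(w))$ and $f(C_\infty(w))$ differ by at most $e^{-K}$ in $\ell^2$, for all $|w|\le b$.

The inverses of $C_T$ and $C_\infty$ are tridiagonal and agree on the window except at two corner entries. Polynomials of degree $K^2$ in these inverses thus have the same row $t$ whenever $K^2<t\le T-K^2$. For analytic $f$, Bernstein's theorem applied to $f(1/\lambda)$ shows that $\Delta=K^2$ works.

For ST-PCA, center the window at $t$ and extend $C_T$ by the identity. If $w_i\to w$ and both ends of the window recede, then $C_{T_i}(w_i)$ and $C_\infty(w_i)$ converge strongly to $C_\infty(w)$. Since $\lambda_0\neq1$, it is not an eigenvalue of this limit, so the spectral projections also converge strongly [13, Theorem VIII.24]. Compactness of $[-b,b]$ gives a suitable $\Delta$.

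Statement (a) follows from Parseval's identity, because row $t$ of $\mathbf Q$ is unaffected by the boundary.

For (b), let $\mathbf u\in\mathbb R^F$ collect the filter outputs at time $t$ and node $i$. A linear function of $\tilde{\mathbf x}$ that is uncorrelated with the Gaussian vector $\mathbf u$ is independent of it. The orthogonal projection of $\Xi(\mathbf u)$ onto the linear functions of $\tilde{\mathbf x}$ therefore has the form $\boldsymbol\kappa^\top\mathbf u$, where $\boldsymbol\kappa$ depends only on $\Xi$ and the law of $\mathbf u$. On the ring, this law is the same at all nodes. Since the target is linear, the KVF $\mathbf H=\sum_j\kappa_j\mathbf H_j$ has error at most $\mathrm{err}$ at time $t$.

For $1\le n<K/2$, only lags dividing $n$ contribute to block $(t,t+n)$ of $\mathbf H$. They reach fewer than $K^2$ steps, so this block equals $\frac12H_n(\mathbf W)$. With $w_j=b\cos(2\pi j/N)$, it follows that

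$$\frac1N\sum_{j=1}^N\ \sum_{1\le n<K/2}|H_n(w_j)-G_n(w_j)|^2\le C(\mathrm{err}^2+e^{-2K}).$$

Here $\deg H_n<K^2/2$. By Jackson's theorem, $G_n$ is within $C/K$ of a polynomial of degree less than $K^2/2$. Averaging over the $w_j$ integrates polynomials of degree less than $N$ exactly against the arcsine density on $[-b,b]$, which is at least $1/\pi$. This proves (b). ∎

For odd $k$, define

$$\rho_k(\alpha)=\prod_{j=1}^{(k-1)/2}\frac{\alpha+1-2j}{\alpha+1+2j}.$$

For $\alpha\ge0$, let $\psi_\alpha(x)=\operatorname{sgn}(x)|x|^\alpha/\nu_\alpha$, where $\nu_\alpha=\frac1\pi\int_0^{2\pi}|\cos\omega|^{1+\alpha}d\omega\ge c/(1+\alpha)$.

**Lemma 2.** *(a) We have $\psi_\alpha(\cos\omega)=\sum_{k\ \mathrm{odd}}\rho_k(\alpha)\cos k\omega$.*

*(b) If $\operatorname{Re}\alpha\ge-\frac12$ and $0\le\sigma\le\min\{2,1+\operatorname{Re}\alpha\}$, then $|\rho_k(\alpha)|\le1$ and*

$$|\rho_k(\alpha)|\le C\big((1+|\alpha|)/k\big)^{\sigma}.$$

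*For fixed $0<\alpha<1$, we also have $|\rho_k(\alpha)|\ge c_\alpha k^{-1-\alpha}$ with $c_\alpha>0$.*

*(c) There is a contraction $\mathcal T_{k,\tau}$ of $L^2(0,b)$ with $\mathcal T_{k,\tau}w^s=\rho_k(s/\tau)w^s$ for $\operatorname{Re}s>-\frac12$. It commutes with $w\,d/dw$ on $C^1[0,b]$.*

*Proof.* (a) The first harmonic is $1$ and the even harmonics vanish. Integrating the derivative of $\cos^{\alpha+1}\omega\,\sin(k+1)\omega$ over $[-\frac\pi2,\frac\pi2]$ shows that harmonic $k+2$ is $\frac{\alpha-k}{\alpha+k+2}$ times harmonic $k$.

(b) Put $\zeta=\alpha+1$. The $j$-th factor has squared modulus $1-8j\operatorname{Re}\zeta/|\zeta+2j|^2\le1$. For $j\ge|\zeta|$, its modulus is therefore at most $\exp(-\sigma/j+\sigma|\zeta|/j^2)$. Multiplying gives the upper bounds. For $0<\alpha<1$, the factors are nonzero and have modulus $1-(1+\alpha)/j+O(j^{-2})$, which gives the lower bound.

(c) With $\beta=(2j+1)\tau$, the $j$-th factor of $\rho_k(s/\tau)$ is $1-4j\tau/(s+\beta)$. It is realized by

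$$v\mapsto v-4j\tau u,\qquad u(w)=\int_0^1v(wx)x^{\beta-1}dx,$$

which commutes with $w\,d/dw$. Since $wu'+\beta u=v$, we have $\langle v,u\rangle\ge(\beta-\frac12)\|u\|^2\ge2j\tau\|u\|^2$ for real $v$. Expanding the square gives $\|v-4j\tau u\|\le\|v\|$. ∎

Let $v_\tau(w)$ be the coefficient of $\cos\tau\omega$ in $h_\tau(\gamma_\tau)$. It is an odd polynomial in $w^\tau$ of degree at most $K$. Applying Lemma 2(a) to each odd power of $\gamma_\tau$ gives

$$H_n=\sum_{\tau\mid n}\mathcal T_{n/\tau,\tau}\,v_\tau\qquad(n\text{ odd}). \tag{8}$$

**Lemma 3.** *Let $V(w)=q(w^p)$, where $\deg q\le d$ and $q(0)=0$. Then $|V(w)|\le Cd^3p\,(w/b)^p\|V\|$ on $[0,b]$.*

*Proof.* Nikolskii's inequality gives $\|V\|_\infty\le Cdp\|V\|$. Apply Markov's inequality to $q$ on $[0,b^p]$ and integrate from $0$ to $w^p$. ∎

**Lemma 4.** *For $\alpha>0$, define $a_n$ for odd $n$ by*

$$\sum_{d\mid n}a_d\,\rho_{n/d}(\alpha/d)=\mathbb 1\{n=1\}.$$

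*Then $|a_n|\le C(1+\alpha)^5n^{-1+\eta}$.*

*Proof.* For all $\beta\ge0$,

$$|\rho_k(\beta)-\rho_k(0)|\le C\beta\,\frac{\log k}{k}.$$

For $\beta\le1$, this holds because $|\rho_k(0)|=1/k$ and the ratio $\rho_k(\beta)/\rho_k(0)=\prod_j\frac{1-\beta/(2j-1)}{1+\beta/(2j+1)}$ lies in $[1-2\beta\log k,1]$. For $\beta>1$, use Lemma 2(b) with $\sigma=1$.

For $n\ge3$, put $A_n=\max_{d<n}|a_d|\ge1$. The defining equations become

$$\sum_{d\mid n}a_d\,\rho_{n/d}(0)=\mathbb 1\{n=1\}+r_n,\qquad r_1=0,\quad |r_n|\le C\alpha\,n^{-1+\eta/2}A_n .$$

The function $\rho_k(0)=(-1)^{(k-1)/2}/k$ is completely multiplicative on the odd integers. Möbius inversion therefore gives

$$|a_n|\le\frac1n+\sum_{d\mid n}\frac dn|r_d|\le C(1+\alpha)n^{-1+\eta}A_n. \tag{9}$$

Using (9) with $\eta=\frac12$, we get $|a_n|\le A_n$ for $n\ge n_0=C(1+\alpha)^2$. Also $|a_n|\le n^2$ for all $n$, by induction from $|\rho_k|\le1$. Hence $A_n\le n_0^2$, and (9) proves the claim. ∎

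**Lemma 5.** *Let $f$ be an analytic target. If $G^{(s)}\in\operatorname{span}\{\gamma_\tau^{s/\tau}:\tau\mid s\}$ for every odd $s$, then $f\in\mathcal E$.*

*Proof.* Write $G^{(s)}=\sum_j\binom sj\beta_jz^j\bar z^{s-j}$. Among the spanning polynomials, only $\gamma_1^s$ contains monomials with $j$ coprime to $s$. So the hypothesis makes $\beta_j$ constant over these $j$.

By (3) and (4), all members of $\mathcal E$ satisfy the hypothesis. At $\lambda=1$, the second and third derivatives of $\log\lambda$ and $\log(1+\lambda)$ form the independent vectors $(-1,2)$ and $(-\frac14,\frac14)$. If $f\notin\mathcal E$, we can thus subtract a member of $\mathcal E$ and rescale to obtain

$$f(1+u)=u^r+O(u^{r+1}),\qquad r\ge4 .$$

Substitute $u=\gamma_1+\gamma_2+\gamma_3+\cdots$. With $q=z\bar z$, we have $\gamma_2=\gamma_1^2-2q$ and $\gamma_3=\gamma_1^3-3q\gamma_1$. With $X=j(s-j)$, the coefficients $\beta_j$ of $\gamma_1^s$, $q\gamma_1^{s-2}$ and $q^2\gamma_1^{s-4}$ are, respectively,

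$$1,\qquad\frac{X}{s(s-1)},\qquad\frac{X(X-s+1)}{s(s-1)(s-2)(s-3)} .$$

If $r$ is even, take $s=r+1\ge5$. Then $G^{(s)}$ is $-2r\,q\gamma_1^{s-2}$ plus a multiple of $\gamma_1^s$. So $\beta_j$ has degree exactly one in $X$, and $\beta_1\ne\beta_2$.

If $r$ is odd, take $s=r+2\ge7$. Then $G^{(s)}$ is $2r(r-1)q^2\gamma_1^{s-4}$ plus a combination of $\gamma_1^s$ and $q\gamma_1^{s-2}$. So $\beta_j$ has degree exactly two in $X$. It cannot take one value at the three distinct points given by $j=1,2,4$.

Both cases contradict the hypothesis, since $1,2,4$ are coprime to $s$. ∎

### PROOF OF THEOREM 1

All filters below use lags at most $K$, so by Lemma 1(a) it suffices to bound $\|H-G\|_*$.

(a) Truncate the series (3) and (4) at lag $K$, and replace $\log(2-\gamma_1)$ by its Taylor polynomial of degree $K$. Since $|\gamma_\tau|\le2b^\tau$, the error is $O(b^K)$.

(b) Put $R=\lfloor\log K/\log\log K\rfloor$. We first approximate $(w/b)^s\cos j\omega$ for $1\le j\le s$. Take $a_d$ from Lemma 4 with $\alpha=s/j$, and assign the response $a_d\,\psi_{s/\tau}(\gamma_\tau/(2b^\tau))$ to each lag $\tau=jd\le R$ with $d$ odd. By Lemma 2(a), these responses sum to

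$$(w/b)^s\sum_{n\ \mathrm{odd}}\ \Big(\sum_{d\mid n,\ d\le R/j}a_d\,\rho_{n/d}(\alpha/d)\Big)\cos nj\omega .$$

The error in the $n$-th coefficient is zero for $n\le R/j$. For larger $n$, it is at most $Cs^6n^{-1+2\eta}$, by Lemma 4 and Lemma 2(b) with $\sigma=1$. The error in $\|\cdot\|_*$ is thus at most $Cs^7R^{-1/2+2\eta}$.

Since $s/\tau\ge1/R$, the modulus of continuity of $\psi_{s/\tau}$ on $[-1,1]$ is at most $Cs^2\delta^{1/R}$ for $\delta\le1$. Replace each $\psi_{s/\tau}$ by a Jackson approximant of degree $K$. This adds at most

$$Cs^2K^{-1/R}\sum_{d\le R}|a_d|\le Cs^7R^\eta/\log K .$$

For $j=0$ and even $2\le s\le R$, use $w^s=(\gamma_{s/2}^2-\gamma_s)/2$. Keep the constant term and omit the terms with $j=0$ and $s>R$.

Summing with the exponentially decaying weights in (6) gives $\|H-G\|_*\le CR^{-1/2+2\eta}$. This is the stated rate, since $\eta$ is arbitrary. Each $h_\tau$ is bounded by $C$ on $[-2b^\tau,2b^\tau]$, so Markov's inequality gives a Lipschitz constant of at most $CK^2b^{-R}\le K^3$.

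(c) Let $G^\delta$ equal $1$ on the disc $\{\Lambda>\lambda_0\}$ and decrease linearly to $0$ at distance $\delta$ from it. On each circle $|z|=w\le b$, it differs from $G$ only when $\cos\omega$ lies in an interval of length $O(\delta)$. Hence $\|G^\delta-G\|_*\le C\delta^{1/4}$.

Jackson's theorem approximates $G^\delta$ within $C/(d\delta)$ by a polynomial of degree $d$, which we may symmetrize under $z\mapsto\bar z$. Taking $\delta=d^{-4/5}$ yields a real symmetric polynomial $Q(z,\bar z)$ with

$$\deg Q\le d,\qquad\|Q-G\|_*\le Cd^{-1/5}. \tag{10}$$

The construction in (b) applies to each such $Q$. Letting $d$ grow slowly with $K$ proves (c). ∎

### PROOF OF THEOREM 2

Take $H$ from Lemma 1(b), and put

$$e_n=H_n-G_n,\qquad E^2=\sum_{1\le n<K/2}\|e_n\|^2,\qquad m=2+\min\{\log K,S\}.$$

It suffices to prove $E\ge cm^{-1/2-\eta}$, and we may assume $E\le1$.

**Reduction to test functions.** Below we fix an odd integer $\tau_0$ and a number $b_1<b$, depending only on $f,b,\eta$. Since $\mathcal T_{1,\tau}$ is the identity, the triangular system

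$$G_n=\sum_{\tau\mid n}\mathcal T_{n/\tau,\tau}\,v^*_\tau\qquad(n\text{ odd}) \tag{11}$$

has a unique solution. Subtracting (11) from (8) and using Lemma 2(c) gives, by induction, $\|v_d-v_d^*\|\le CE$ for all $d\mid\tau_0$.

Let $y=Am\log m$ with $A$ a large constant. Then $(y,2y]$ contains at least $2m$ primes $p$. They all exceed $\tau_0$, and $n=\tau_0p<K/2$ because $K$ is large. The divisors of $n$ are the numbers $d$ and $dp$ with $d\mid\tau_0$. Let $V_p$ be the contribution of the lags $dp$ to (8), and call $p$ *good* if $|V_p|\le p^{-3}$ on $[0,b_1]$.

There are at least $m$ good primes. If $S\le\log K$, this holds because each active lag affects at most one $V_p$. Otherwise $p\ge A\log K$. The function

$$V_p=H_n-\sum_{d\mid\tau_0}\mathcal T_{n/d,d}\,v_d$$

has norm at most $C$. It is a polynomial in $w^p$ of degree at most $K\tau_0$ without constant term. By Lemma 3, every $p$ is then good if $A$ is large.

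For good $p$ we have, on $[0,b_1]$,

$$Y_p:=G_n-\sum_{d\mid\tau_0}\mathcal T_{n/d,d}\,v_d^*=-e_n+\sum_{d\mid\tau_0}\mathcal T_{n/d,d}(v_d-v_d^*)+O(p^{-3}). \tag{12}$$

The function $Y_p$ does not depend on the filter. We will construct uniformly bounded functions $\varphi_p$, supported in $[0,b_1]$, such that

$$|\langle Y_p,\varphi_p\rangle|\ge c\,p^{-1-\eta/2}\quad\text{for all large primes }p, \tag{13}$$

$$\sum_{y<p\le2y}|\langle\mathcal T_{\tau_0p/d,\,d}\,v,\varphi_p\rangle|^2\le C\|v\|^2\quad\text{for all }v\in L^2(0,b),\ d\mid\tau_0. \tag{14}$$

Pair (12) with $\varphi_p$, square, and sum over the good primes. This gives $m\,y^{-2-\eta}\le CE^2$, which implies the required bound.

**Analytic targets.** By (6) and (11), $v_\tau^*=\sum_{s\ \mathrm{odd}}a_{s,\tau}w^s$, where $|a_{s,\tau}|b^s$ decays exponentially in $s$ for each fixed $\tau$.

We claim that for some odd $s_0$, infinitely many $a_{s_0,\tau}$ are nonzero. Suppose otherwise. Comparing Fourier coefficients gives, for each odd $s$, a finite expansion

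$$G^{(s)}(e^{i\omega})=\sum_{\tau\ \mathrm{odd}}a_{s,\tau}\,\psi_{s/\tau}(\cos\tau\omega).$$

The left side is smooth, and so are the terms with $\tau\mid s$. If some non-divisor of $s$ occurs, let $\tau$ be the largest one. Its term is then the only one that is not smooth at $\omega=\pi/(2\tau)$, which is impossible. So only divisors occur, and Lemma 5 gives $f\in\mathcal E$. This contradiction proves the claim.

Fix $\tau_0\ge\max\{s_0+2,\,2s_0/\eta\}$ with $a_{s_0,\tau_0}\ne0$, and set $b_1=b/2$. Take $\varphi_p=\varphi\in C_c^\infty(0,b_1)$, chosen so that $\Phi(s)=\int\varphi(w)w^sdw$ vanishes at the integers $0\le s<s_0$ and equals $1$ at $s_0$. Since $G_n=O(e^{-cp})$ by (6),

$$\langle Y_p,\varphi\rangle=O(e^{-cp})-\sum_{d\mid\tau_0}\ \sum_{s\ge s_0,\ s\ \mathrm{odd}}a_{s,d}\,\Phi(s)\,\rho_{n/d}(s/d).$$

The term $(s,d)=(s_0,\tau_0)$ has modulus at least $cp^{-1-s_0/\tau_0}$. Every other term has $s\ge s_0+2$ or $d\le\tau_0/3$, and hence $s/d\ge(s_0+2)/\tau_0$. By Lemma 2(b), these terms sum to $O(p^{-1-(s_0+2)/\tau_0})$. This proves (13).

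The adjoint of $\mathcal T_{n/d,d}$ maps $\varphi$ to a function whose integral against $w^s$ is $\rho_{n/d}(s/d)\Phi(s)$. By Plancherel's theorem for the Mellin transform, its squared norm is

$$\frac1{2\pi}\int_{\operatorname{Re}s=-1/2}|\rho_{n/d}(s/d)\Phi(s)|^2\,|ds|\le C/p .$$

Here we used Lemma 2(b) with $\sigma=\frac12$ and the rapid decay of $\Phi$ on vertical lines. Summing over $p$ proves (14).

**ST-PCA targets.** Take $\tau_0=1$ and write $\mathcal T_k=\mathcal T_{k,1}$, so that $Y_p=G_p-\mathcal T_pG_1$. By (8), $\mathcal T_k$ maps the first harmonic of $h(\operatorname{Re}z)$ to its $k$-th harmonic when $h$ is a polynomial. By bounded convergence, the same holds for continuous functions and step functions $h$.

We compare the disc $\{\Lambda>\lambda_0\}$ with its tangent half-plane $\{\operatorname{Re}z>w_0\}$. The indicator of the latter has harmonics $L_n=2\sin(n\vartheta)/(\pi n)$ for $w>w_0$, where $\cos\vartheta=w_0/w$. Thus $\mathcal T_pL_1=L_p$. From (7),

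$$\sin\theta=\frac{\sqrt{1-w^2}}{1+w_0}\,\sin\vartheta .$$

At $w=w_0$ the prefactor equals $\kappa=\lambda_0^{-1/2}<1$. Hence $g=G_1-\kappa L_1$ is $(w-w_0)_+^{3/2}$ times a smooth function, so $g\in C^1[0,b]$. Also $\theta'/\vartheta'\to\kappa$ as $w\downarrow w_0$. Choose $b_1\in(w_0,b)$ such that $0<\theta'<\vartheta'$ on $I=(w_0,b_1)$.

We claim that for every real $\chi\in C_c^\infty(I)$,

$$\sum_{k\ \mathrm{odd}}|\langle\mathcal T_kv,\chi e^{ik\theta}\rangle|^2\le C_\chi\|v\|^2. \tag{15}$$

Assume this for now. Take $\varphi_p=\chi\sin p\theta$ with $\int\chi=1$. Then (14) follows from (15). The Riemann–Lebesgue lemma gives $p\langle G_p,\varphi_p\rangle\to1/\pi$ and $p\langle L_p,\varphi_p\rangle\to0$. Integration by parts and Lemma 2(c) give

$$p\langle\mathcal T_pg,\varphi_p\rangle=\Big\langle\mathcal T_p(wg'),\frac{\chi}{w\theta'}\cos p\theta\Big\rangle+\Big\langle\mathcal T_pg,\Big(\frac\chi{\theta'}\Big)'\cos p\theta\Big\rangle,$$

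which tends to zero by (15). Since $Y_p=G_p-\kappa L_p-\mathcal T_pg$, we obtain $p\langle Y_p,\varphi_p\rangle\to1/\pi$. This proves (13).

It remains to prove (15). By density, let $v\in C_c^\infty(0,b)$ be real. The inversion and Plancherel formulas for the Hankel transform give a rapidly decaying $\hat v$ with

$$v(w)=\int_0^\infty\hat v(\xi)J_1(\xi w)\,\xi\,d\xi,\qquad\int_0^\infty\hat v^2\xi\,d\xi=\int_0^bv^2w\,dw\le\|v\|^2 .$$

The first harmonic of $\sin(\xi w\cos\omega)$ is $2J_1(\xi w)$. So $h(x)=\frac12\int_0^\infty\hat v(\xi)\sin(\xi x)\,\xi\,d\xi$ satisfies $h(w\cos\omega)=\sum_{k\ \mathrm{odd}}\mathcal T_kv(w)\cos k\omega$. By Parseval's identity, the left side of (15) is $\frac1\pi\int_0^{2\pi}\Theta(\beta)^2d\beta$, where

$$\Theta(\beta)=\int h\big(w\cos(\beta+\theta(w))\big)\chi(w)\,dw .$$

Parametrize the boundary of the disc as $we^{i\theta(w)}=c_0+r_0e^{iu}$, with $c_0=\frac{1+w_0}2$ and $r_0=\frac{1-w_0}2$. The measure $\chi(w)\,dw$ becomes $\chi_1(u)\,du$, with $\chi_1$ smooth and compactly supported in $(0,\pi)$. Then

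$$\Theta(\beta)=\frac12\operatorname{Im}\int_0^\infty\hat v(\xi)\,\xi\,e^{i\xi c_0\cos\beta}B(\xi,\beta)\,d\xi,\qquad B(\xi,\beta)=\int e^{i\xi r_0\cos u}\chi_1(u-\beta)\,du .$$

For $\beta$ in small neighborhoods of $0$ and $\pi$ modulo $2\pi$, the phase in $B$ has no stationary point on the support. There $B$ decays rapidly in $\xi$, and Cauchy–Schwarz gives $|\Theta|\le C_\chi\|v\|$.

On each of the two remaining intervals, $|\sin\beta|$ is bounded below. The stationary points of $\cos u$ are nondegenerate, so van der Corput's lemma [14, Chapter VIII] gives $|B|+|\partial_\beta B|\le C_\chi\xi^{-1/2}$. With $\beta_0$ the left endpoint of the interval, write

$$B(\xi,\beta)=B(\xi,\beta_0)+\int_{\beta_0}^\beta\partial_\beta B(\xi,\beta')\,d\beta'.$$

Apply Minkowski's inequality in $\beta'$, and then Plancherel's theorem in the variable $c_0\cos\beta$. The integral of $\Theta^2$ over the interval is at most $C_\chi\int\hat v^2\xi\,d\xi\le C_\chi\|v\|^2$. This proves (15), and hence (5).

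**Lipschitz filters.** Since $\mathbf M_\tau$ has trace zero, any interval containing its spectrum contains $0$. Thus $\|h_\tau(\mathbf M_\tau)-h_\tau(0)\mathbf I\|_2\le2Pb^\tau$. Replace $h_\tau$ by $h_\tau(0)$ for all $\tau>S'=\lceil C'\log P\rceil$. This leaves at most $S'$ active lags and changes the error by at most $CPb^{S'}$. For a large constant $C'$, the change is less than half of the bound (5) with $S=S'$. ∎

### PROOF OF THEOREM 3

Let $Q$ be the truncation of (6) at degree $K$ for an analytic target, and the polynomial in (10) with $d=K$ for an ST-PCA target. Then $\|Q-G\|_*$ has the required size. Since $Q$ is symmetric and $z\bar z=(\gamma_1^2-\gamma_2)/2$, we can write

$$Q=\sum_{0\le j\le K/2}q_j(\gamma_1)\,\gamma_2^j,\qquad\deg q_j+2j\le K .$$

The first layer computes the channels $\operatorname{ReLU}(\pm\mathbf M_2^j\tilde{\mathbf x})$. Using $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$, the second layer computes $\operatorname{ReLU}\big(\pm\sum_jq_j(\mathbf M_1)\mathbf M_2^j\tilde{\mathbf x}\big)$. The readout subtracts these two channels, and Lemma 1(a) completes the proof. ∎
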